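\documentclass{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[sort]{cite}

\newtheorem{assume}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}
\title{Safe Stabilization with Bounded Inputs: When Are Gaps Between Unsafe Balls Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether safe control with bounded inputs needs gaps between disjoint unsafe balls. The nonsmooth control Lyapunov barrier design of Lan et al.\ surrounds each ball by a buffer and requires the buffers to be disjoint. We consider systems with a constant input matrix and bound the ratio of actuated speed to unactuated speed. With one input and a constant drift in the plane, gaps are indispensable. For disjoint buffers of relative width $\varepsilon$, the exact ratio that guarantees safety is $(2\varepsilon+\varepsilon^2)^{-1/2}$, and below it an arbitrarily thin wall of balls is impassable. With two or more inputs, no gaps are needed. A nominal trajectory with nonzero unactuated velocity can be followed through every packing of sufficiently small balls. The required ratio depends only on the nominal ratio and the relative clearance of the initial state, and not on the dimension, the number of balls or their spacing. For $\dot x=-x+Gu$, where $G$ selects at least two coordinates, the radii are unrestricted, and we obtain exponential safe stabilization with an input bound of optimal order. The inputs are computed from a known map of the balls.
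\end{abstract}

\section{Introduction}\label{sec:intro}
Safe stabilization asks for an input that brings the state to the origin without crossing an unsafe set. In practice the input must also be bounded. If some state coordinates drift and cannot be actuated directly, this bound decides how late an unsafe set can still be avoided.

A control Lyapunov function and control barrier functions (CBFs) can be combined in a quadratic program \cite{ames} or merged into one smooth function \cite{romdlony}. The second option is obstructed by bounded unsafe sets \cite{comment}. Lan, van Henten, Groot Koerkamp and Sun \cite{lan} therefore take the maximum of a quadratic Lyapunov function and one quadratic barrier for each unsafe ball. Each barrier acts in a buffer around its ball. Their design requires the buffers to be disjoint and the initial state to lie outside them. It places no bound on the input, and it assumes that the drift does not increase a barrier where the input cannot affect that barrier. Inward drift is treated in \cite{drift}, for linear systems and isolated unsafe points.

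Under an input bound, unsafe sets can cooperate: a state that can avoid each of them may be unable to avoid their union \cite{ics}. Methods exist for composing CBFs \cite{breeden} and for checking their compatibility \cite{mousavi} in a given arrangement. The closest results known to us that cover a whole class of arrangements are planar. Navigation among moving obstacles is guaranteed in \cite{matveev} when their spacing is large enough for the available speed. In \cite{karaman}, a vehicle with constant forward speed and bounded lateral speed is shown to have a critical speed in a random forest. In higher dimensions, short paths through packings of balls are known \cite{fejes}, but a bound on length does not bound the input that counters a drift. We know of no earlier input bound for such systems that holds uniformly over packings with arbitrarily small gaps.

This paper shows how far the requirement of disjoint buffers can be relaxed. We measure the input by the \textit{steering ratio} of actuated to unactuated speed. The contributions are:
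\begin{itemize}
\item For one input and a constant drift in the plane, we find the exact steering ratio that guarantees safety when buffers of relative width $\varepsilon$ are disjoint. It equals $(2\varepsilon+\varepsilon^2)^{-1/2}$, even for initial states far from all balls (Theorem~\ref{thm:one}). No finite ratio works for all packings.
\item For two or more inputs and a constant input matrix, we show that the buffers may overlap arbitrarily and the balls may touch. Suppose that the initial state is outside the buffers, that the nominal ratio is $O(\varepsilon^{-1/2})$, and that $\varepsilon\le1$. Then a ratio $O(\varepsilon^{-1/2})$ suffices, which is the order already needed for one ball. This holds when the radii are at most a quarter of the least radius of curvature of the unactuated motion (Theorem~\ref{thm:two}). For nonlinear plants it holds along any nominal trajectory with nonzero unactuated velocity, provided the radii are small enough (Theorem~\ref{thm:coupled}).
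\item We apply both results to the two types of plant simulated in \cite{lan}. In each case one input admits no uniform input bound, whereas two inputs do, under the conditions stated in Section~\ref{sec:example}.
\end{itemize}

Section~\ref{sec:problem} sets up the problem. Sections~\ref{sec:one} and \ref{sec:two} treat one input and several inputs, Section~\ref{sec:example} gives the applications, and Section~\ref{sec:conclusion} closes the paper. No theorem of \cite{lan} is used in the proofs.

\textit{Notations:} The Euclidean norm and its operator norm are written $\|\cdot\|$. A dot denotes a derivative in time $t$, and a prime denotes a derivative in the arclength $s$ defined below. Bounds on derivatives of Lipschitz functions hold almost everywhere.

\section{Problem description and preliminaries}\label{sec:problem}
Consider the system
\begin{equation}\label{sys}
\dot w=a(x),\qquad \dot y=b(x)+u,
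\end{equation}
where $x=(w,y)\in\mathbb R^{n-m}\times\mathbb R^m$, $u\in\mathbb R^m$, $1\le m<n$, and $a$, $b$ are locally Lipschitz. Every system $\dot x=f(x)+Gu$ with locally Lipschitz $f$ and constant $G$ of rank $m$ takes this form after an orthogonal change of state and a linear change of input.

\begin{definition}\label{def:packing}
A \textit{packing} is a finite family of pairwise disjoint open balls $\mathcal O_i\subset\mathbb R^n$, with centres $(w_i,c_i)$ and radii $r_i$. The \textit{$\varepsilon$-buffer} of $\mathcal O_i$ is the concentric open ball of radius $(1+\varepsilon)r_i$. The packing is \textit{$\varepsilon$-separated} if the closures of these buffers are pairwise disjoint. A trajectory is \textit{safe} if it meets no $\mathcal O_i$.
\end{definition}

The unsafe sets are open, as in \cite{lan}, so a safe trajectory may slide along their boundaries. The buffers of \cite{lan} are not concentric. However, one whose boundary stays farther than $\varepsilon r_i$ from $\mathcal O_i$ contains the closed $\varepsilon$-buffer. We write $r_{\max}=\max_i r_i$.

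\begin{definition}\label{def:ratio}
A trajectory of \eqref{sys} has \textit{steering ratio} at most $K$ if $\|\dot y\|\le K\|\dot w\|$.
\end{definition}

Where $a\ne0$, we parametrize trajectories by the arclength $s$ of $w$. The steering ratio is then the Lipschitz constant of $y(s)$, and a ratio $K$ gives
\begin{equation}\label{inputbound}
\|u\|\le\|b(x)\|+K\|a(x)\|.
\end{equation}

The next lemma describes what a single ball demands when $w$ moves along a line. In the $(s,y)$-space, fix $K>0$ and put $\gamma=\sqrt{1+K^{-2}}$. The \textit{spindle} of a ball with centre $(s_c,c)$ and radius $r$ is the interior of the convex hull of the ball and the two points $(s_c\pm\gamma r,c)$.

\begin{lemma}\label{lem:spindle}
Let $y(s)$ be $K$-Lipschitz on an interval containing $[s_c-r,s_c+r]$. If its graph meets the spindle, then it meets the ball.
\end{lemma}
\begin{IEEEproof}
The tangent cones from the two points have slope $K$ and touch the sphere where $|s-s_c|=r/\gamma$. A point of the spindle outside the ball therefore satisfies
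\[
|s-s_c|\ge r/\gamma,\qquad \|y-c\|<K(\gamma r-|s-s_c|).
\]
Follow the graph from this point towards $s_c$, until $|s-s_c|=r/\gamma$. There $\|y-c\|<Kr(\gamma-1/\gamma)=r\sqrt{1-\gamma^{-2}}$, so the graph is in the ball.
\end{IEEEproof}

Define
\begin{equation}\label{Keps}
K_\varepsilon=(2\varepsilon+\varepsilon^2)^{-1/2}.
\end{equation}
Then $K<K_\varepsilon$ exactly when $\gamma>1+\varepsilon$, that is, when the tips of the spindle protrude from the $\varepsilon$-buffer. Thus, for every $m$, some initial states just outside the buffer of a single ball need the ratio $K_\varepsilon$. The question is whether many balls can demand much more than their individual spindles do.

\section{Exact threshold for a single input}\label{sec:one}
With one input they can, because protruding tips can be linked into a wall.

\begin{theorem}\label{thm:one}
Consider the planar system $\dot w=1$, $\dot y=u$, with $|u|\le K$, and let $\varepsilon>0$.
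\begin{enumerate}
\item[1)] If $K\ge K_\varepsilon$, then for every $\varepsilon$-separated packing, every state outside the $\varepsilon$-buffers has a trajectory that is safe for all $t\ge0$.
\item[2)] If $0<K<K_\varepsilon$, then for every $\eta\in(0,1)$ there is an $\varepsilon$-separated packing in the strip $1\le w\le1+\eta$ that is met by every trajectory from $(0,0)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\textit{1) Sufficiency:} Let $T_i$ be the closed convex hull of $\mathcal O_i$ and $(w_i-\gamma r_i,c_i)$. Since $\gamma\le1+\varepsilon$, each $T_i$ lies in its closed buffer, so these sets are disjoint. The part of $\partial T_i$ with $w\le w_i$ consists of two graphs whose slopes are at most $K$ in absolute value. Apply $u=0$ until some $T_i$ is met, which happens on one of these graphs. Follow that graph to $w=w_i$, and then resume $u=0$. Each set is passed in this way at most once, and no $\mathcal O_i$ is entered.

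\textit{2) Necessity:} We build the wall at a convenient scale and shrink it afterwards. Choose $\beta$ with $1+\varepsilon<\beta<\gamma$. Choose $\xi\in(0,1)$ so that the points $(\pm\beta,\pm\xi)$ lie in the spindle $\Sigma$ of the unit disc centred at the origin. Put $d=2\gamma$, and let $D$ be large. Place unit discs at $(0,2jd)$ and $(D,(2j+1)d)$, for $j$ in a finite range of integers. Their closed buffers are disjoint.

Let $Z$ be the polygonal line that visits, for successive $j$,
\begin{gather*}
(\beta,\,2jd-\xi),\qquad(\beta,\,2jd+\xi),\\
(D-\beta,\,(2j+1)d-\xi),\qquad(D-\beta,\,(2j+1)d+\xi).
\end{gather*}
It is the graph $w=\varphi(y)$ of a continuous function. Its short edges, of length $2\xi$, lie in the spindles of the unit discs. Its long edges are pairwise disjoint. They also miss the closed buffers of the unit discs, because $\beta>1+\varepsilon$.

As $D\to\infty$, the long edges become parallel to the $w$-axis. Since $\Sigma$ is open and contains $(\pm\beta,0)$, we can fix $D$ so that $\pm\beta e\in\Sigma$ for the unit direction $e$ of every long edge. Divide each long edge into equal pieces of length $2\beta r$, and centre a disc of radius $r$ at the midpoint of each piece. By convexity, each piece lies in the spindle of its disc. The closed buffers along one edge are disjoint, since $\beta>1+\varepsilon$. For small $r$ they also miss all the other closed buffers.

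We now have an $\varepsilon$-separated packing whose spindles cover $Z$. The width of the construction in the $w$-direction does not depend on the range of $j$. Hence we can scale and translate it so that all spindles lie in $1\le w\le1+\eta$ and $\varphi$ is defined for $|y|\le2K$. A trajectory from $(0,0)$ satisfies $|y|\le2K$ while $w\le2$, so $w-\varphi(y)$ changes sign along it. The trajectory thus meets a spindle and, by Lemma~\ref{lem:spindle}, a disc.
\end{IEEEproof}

In part 2), the initial state is at distance at least $1$ from discs of arbitrarily small radius. The obstruction is therefore caused by the gaps and not by a late start. It also occurs for general planar plants.

\begin{corollary}\label{cor:planar}
Let $\dot x=f(x)+g(x)u$ be a planar single-input system with continuous $f$ and $g$. Suppose that $f(x_0)$ and $g(x_0)$ are linearly independent, and let $U>0$. Every neighbourhood of $x_0$ contains a packing, whose $1$-buffers do not contain $x_0$, that is met by every forward-complete trajectory from $x_0$ with $|u|\le U$.
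\end{corollary}
\begin{IEEEproof}
Take orthonormal coordinates $(w,y)$ centred at $x_0$, with $g(x_0)$ along the $y$-axis and the $w$-component of $f(x_0)$ positive. Near $x_0$, all admissible velocities satisfy $\dot w\ge c$ and $|\dot y|\le K\dot w$ for some $c,K>0$. Choose $\varepsilon$ with $K_\varepsilon>K$, and scale the wall of Theorem~\ref{thm:one} into this neighbourhood.
\end{IEEEproof}

\section{Handling touching unsafe sets with several inputs}\label{sec:two}
Now let $m\ge2$. We first treat $w(s)$ as a signal that is revealed progressively, and return to system \eqref{sys} in Theorem~\ref{thm:coupled}.

\begin{assume}\label{ass}
The curve $w:[0,\infty)\to\mathbb R^{n-m}$ has $\|w'\|=1$, and $w'$ is $\kappa$-Lipschitz with $\kappa r_{\max}\le1/4$. For some $\sigma\ge1$, the reference $y^*:[0,\infty)\to\mathbb R^m$ is $(\sigma/2)$-Lipschitz, and $(w(0),y^*(0))$ lies outside all $\sigma^{-2}$-buffers of the packing.
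\end{assume}

The design has two layers. A \textit{virtual path} $v(s)$ is allowed to cross the balls. The actual path $y(s)$ goes around each ball and rejoins $v$ at its exit, as in the Bug2 algorithm \cite{bug}. Such a detour needs unbounded speed near a \textit{pole}, where the slice of a ball at the current $w$ appears or vanishes. The virtual path must therefore dodge the poles.

The difficulty is that the dodge of one pole may be interrupted by smaller poles, at any number of scales. Avoidance scale by scale is familiar from Schmidt's games \cite{schmidt}, but here the speed must not grow with the number of scales. We achieve this by charging each dodge to a much longer stay of $v$ inside the ball concerned. These stays are disjoint because the balls are.

\subsection{Construction of the virtual path}
For the analysis, extend $w$ to $s<0$ along its initial tangent, and put $v(s)=y^*(0)$ for $s\le0$. Define
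\[
\delta=10^{-5},\quad \lambda=\delta/\sigma^2,\quad P_i(s)=r_i^2-\|w(s)-w_i\|^2 .
\]
We omit the index $i$ when one ball is considered. The point $(w(s),z)$ lies in the ball exactly when $\|z-c\|^2<P(s)$. It lies in the $\sigma^{-2}$-buffer whenever
\begin{equation}\label{inbuffer}
\|z-c\|^2-P(s)<2r^2/\sigma^2 .
\end{equation}

\textit{1) Passes.} A \textit{pass} of ball $i$ is a connected component of $\{s:\|w(s)-w_i\|<2r_i\}$. Since $P''=-2-2\langle w-w_i,w''\rangle$, Assumption~\ref{ass} gives
\begin{equation}\label{concave}
-3\le P''\le-1\quad\text{on each pass.}
\end{equation}
Hence a pass is bounded, and $P=-3r^2$ at its ends. Put $P^\pm=P\pm\lambda(P')^2$. On a pass, $(P^\pm)'=P'(1\pm2\lambda P'')$ has the sign of $P'$.

\textit{2) Events.} A value $\tau$ of $s$ is a \textit{front event} of the ball if $P'(\tau)>0$ and $P^+(\tau)=0$. It is a \textit{rear event} if $P'(\tau)<0$ and $P^-(\tau)=0$. For an event, define its \textit{size} $h$ and its \textit{window} $I$ by
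\[
R=|P'(\tau)|,\qquad h=\lambda R,\qquad I=[\tau,\tau+3h).
\]
With $d=\|w(\tau)-w_i\|$, we have $R\le2d$ and $|r^2-d^2|=\lambda R^2$. Thus $d\le1.01r$ and $R\le3r$, and consequently
\begin{equation}\label{sizes}
\sigma^2h^2=\delta Rh,\qquad Rh\le9\delta r^2/\sigma^2 .
\end{equation}
Every event therefore lies in a pass of length at least $r$. By \eqref{concave} and the monotonicity of $P^\pm$, a pass contains at most one event of each kind. So a bounded interval contains only finitely many events.

If $|t|\le100h$, then $|t|\le10^{-3}R$, so $\tau+t$ is in the same pass. Integrating \eqref{concave} gives
\begin{equation}\label{local}
\begin{split}
&|P'(\tau+t)-P'(\tau)|\le R/100,\\
&P(\tau+t)=\pm R(\mu t-h),\quad \mu=\mu(t)\in[0.99,1.01],
\end{split}
\end{equation}
with the plus sign for a front event and the minus sign for a rear event.

\textit{3) Steering rule.} An event with $\tau\ge0$ is an \textit{alert} if $\|v(\tau)-c\|\le8\sigma h$. Front alerts act on the coordinate $j=1$ of $v$, and rear alerts on the coordinate $j=2$. The \textit{sign} $\chi\in\{-1,1\}$ of an alert is that of the $j$-th coordinate of $v(\tau)-c$, with $\chi=1$ if this coordinate is zero. For $s\ge0$ and $j=1,2$:
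\begin{itemize}
\item If $s$ is in the window of some alert acting on $j$, set $v_j'=\sigma\chi$, using the sign of the smallest such alert. Ties are broken in a fixed order.
\item Otherwise, move $v_j$ towards $y_j^*$ at speed $\sigma$, and follow $y_j^*$ once it is reached.
\end{itemize}
For $j\ge3$, set $v_j=y_j^*$. Since the events are locally finite, this rule defines $v$ successively on $[0,\infty)$, and $\|v'\|\le2\sigma$.

\subsection{Properties of the virtual path}
The \textit{guard} of an alert is the interval
\[
J=\begin{cases}[\tau+3h,\ \tau+100h],&\text{front alert},\\ [\tau-100h,\ \tau],&\text{rear alert}.\end{cases}
\]
It is at least $97/3$ times as long as the window.

\begin{lemma}\label{lem:guard}
Distinct alerts of the same kind have disjoint guards. If their windows meet and their sizes satisfy $\tilde h\le h$, then $\tilde J\subset I$.
\end{lemma}
\begin{IEEEproof}
On $J$ we have $P\ge Rh$ by \eqref{local}. We also have $\|v-c\|\le208\sigma h$, and $208^2\delta<1$. By \eqref{sizes}, the point $(w,v)$ is therefore inside the ball throughout $J$. So alerts of different balls have disjoint guards. Two alerts of the same ball and kind belong to different passes, and each guard lies in its own pass. This proves the first claim.

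If the windows meet, then $\tau-3\tilde h<\tilde\tau<\tau+3h$. For front alerts, $\tilde J$ starts in $(\tau,\tau+6h)$, which is before $J$ ends. As the guards are disjoint, $\tilde J$ ends before $J$ starts at $\tau+3h$. For rear alerts, $\tilde J$ ends in $(\tau-3h,\tau+3h)$, which is after $J$ starts. So $\tilde J$ starts after $J$ ends at $\tau$. In both cases $\tilde J\subset I$.
\end{IEEEproof}

The next proposition shows that every dodge succeeds, however many smaller scales interfere.

\begin{proposition}\label{prop:dodge}
For every event and every $s\ge0$ with $\tau+h/2\le s<\tau+3h$, we have $\|v(s)-c\|\ge\sigma h/4$.
\end{proposition}
\begin{IEEEproof}
\textit{Case 1: the event is an alert.} The alerts that override it during $I$ are of the same kind and are no larger. By Lemma~\ref{lem:guard}, their guards are disjoint subsets of $I$. Their windows thus have total length at most $(3/97)\cdot3h<h/8$. During the rest of $I$ we have $\chi v_j'=\sigma$, and always $\chi v_j'\ge-\sigma$. Hence the $j$-th coordinate of $\chi(v(s)-c)$ is at least
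\[
\sigma(s-\tau)-2\sigma h/8\ge\sigma h/4 .
\]

\textit{Case 2: $\|v(\tau)-c\|>8\sigma h$.} Then $\|v(s)-c\|\ge8\sigma h-6\sigma h$.

\textit{Case 3: $\tau<0$ and $\|v(\tau)-c\|\le8\sigma h$.} Here $0\in I$ and $v(\tau)=y^*(0)$. By \eqref{local}, $P(0)\ge-2.03Rh$. Then \eqref{sizes} gives
\[
\|y^*(0)-c\|^2-P(0)\le(64\delta+2.03)Rh<2r^2/\sigma^2 .
\]
By \eqref{inbuffer}, this contradicts Assumption~\ref{ass}.
\end{IEEEproof}

It follows that $v$ meets a ball only while the radius $\sqrt P$ of its slice changes at a bounded rate.

\begin{proposition}\label{prop:slice}
Put $\Lambda=5\sigma/\delta$. If $s\ge0$ and $(w(s),v(s))\in\mathcal O_i$, then $|P_i'(s)|\le\Lambda\sqrt{P_i(s)}$.
\end{proposition}
\begin{IEEEproof}
Note that $P(s)>0$. If $P^-(s)\ge0$, then $|P'|\le\sigma\sqrt{P/\delta}$ at $s$, and we are done. Suppose that $P^-(s)<0$, so that $P'(s)\ne0$.

\textit{Case 1: $P'(s)>0$.} We have $P^+(s)>0$, whereas $P^+\le-3r^2+16\lambda r^2<0$ at the start of the pass. By concavity, $P'>0$ in between, so the pass has a front event $\tau<s$. By \eqref{local}, $P<0$ on $[\tau,\tau+h/2]$, and $P^-(\tau+3h)>0$. Since $P^-$ increases on $[\tau,s]$, it follows that $\tau+h/2<s<\tau+3h$.

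\textit{Case 2: $P'(s)<0$.} The maximum of $P$ on the pass occurs before $s$, and $P^-=P>0$ there. So the pass has a rear event $\tau<s$. Since $P$ decreases on $[\tau,s]$ and $P(\tau+3h)<0$, we have $s<\tau+3h$. If $s<\tau+h/2$, then \eqref{local} gives $P(s)\ge0.49\lambda R^2$. Thus $|P'(s)|\le1.01R\le2\sigma\sqrt{P(s)/\delta}$, as required.

In all remaining situations Proposition~\ref{prop:dodge} applies, and
\[
\sqrt{P(s)}>\|v(s)-c\|\ge\sigma h/4=\delta R/(4\sigma).
\]
Together with $|P'(s)|\le1.01R$, this proves the bound.
\end{IEEEproof}

The same charging argument keeps $v$ close to the reference.

\begin{proposition}\label{prop:track}
For $s\ge0$, $\|v(s)-y^*(s)\|\le r_{\max}$. If $(w(s),y^*(s))$ is outside all $\sigma^{-2}$-buffers, then $v(s)=y^*(s)$.
\end{proposition}
\begin{IEEEproof}
Suppose that $v_j(s)\ne y_j^*(s)$, so $j\in\{1,2\}$. Let $s-\ell$ be the last earlier point at which they agree. On $(s-\ell,s]$, the error $|v_j-y_j^*|$ grows at rate at most $3\sigma/2$ in the windows of alerts acting on $j$. Elsewhere it decreases at rate at least $\sigma/2$. So some such window meets $[s-\ell,s]$.

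Let $h$ be the largest size among these alerts. Their guards are disjoint and lie within distance $103h$ of $[s-\ell,s]$. Their windows therefore have total length $W\le\frac3{97}(\ell+206h)$, and
\[
0<|v_j(s)-y_j^*(s)|\le\sigma(2W-\ell/2)\le\sigma(12.8h-0.43\ell).
\]
Hence the error is at most $13\sigma h$, and $\ell\le30h$. In particular, the alert of size $h$ satisfies $0\le s-\tau\le33h$.

If both coordinates have an error, take the larger of the two resulting alerts. For this alert,
\[
\|v(s)-y^*(s)\|\le19\sigma h\le57\delta r/\sigma\le r_{\max}.
\]
Moreover, $\|y^*(s)-c\|\le(19+66+8)\sigma h$, and $P(s)\ge-33Rh$ by \eqref{local}. Then \eqref{sizes} gives
\[
\|y^*(s)-c\|^2-P(s)\le(93^2\delta+33)Rh<2r^2/\sigma^2 .
\]
By \eqref{inbuffer}, $(w(s),y^*(s))$ lies in the buffer of this ball.
\end{IEEEproof}

\subsection{Control design}
Throughout the rest of the paper, $C=4\times10^6$. We have not tried to optimize this constant.

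\begin{theorem}\label{thm:two}
Let $m\ge2$, and let Assumption~\ref{ass} hold. There is a path $y:[0,\infty)\to\mathbb R^m$ with $y(0)=y^*(0)$ such that:
\begin{enumerate}
\item[1)] $(w,y)$ is safe, and $y$ is $C\sigma$-Lipschitz;
\item[2)] $\|y-y^*\|\le3r_{\max}$;
\item[3)] $y(s)=y^*(s)$ whenever $(w(s),y^*(s))$ is outside all $\sigma^{-2}$-buffers.
\end{enumerate}
For a fixed packing, reference and $\sigma$, the restriction of $y$ to $[0,s]$ depends only on the restriction of $w$ to $[0,s]$.
\end{theorem}
\begin{IEEEproof}
Set $y=v$ whenever $(w,v)$ is in no ball. Let $(s_1,s_2)\subset(0,\infty)$ be a maximal interval on which $(w,v)\in\mathcal O_i$.

\textit{1) Moving slice:} By continuity, Proposition~\ref{prop:slice} holds on $[s_1,s_2]$. If $P$ vanished at an endpoint, then so would $P'$. By \eqref{concave}, $P$ would then be nonpositive on the whole pass, which is false. Thus $\rho=\sqrt P$ is positive on $[s_1,s_2]$, and $|\rho'|\le\Lambda/2$. Define
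\[
q=\|v-c\|/\rho,\qquad \nu=(v-c)/\|v-c\|\quad(\text{for }q>0).
\]
Then $q\le1$, with equality at $s_1$ and $s_2$. Also $|q'|\le(2\sigma+\Lambda/2)/\rho\le\Lambda/\rho$, and $\|\nu'\|\le8\sigma/\rho$ wherever $q\ge1/4$.

\textit{2) Detour:} On $[s_1,s_2]$ put $y=c+\rho\theta$. The unit vector $\theta$ alternates between two modes, starting in the first with $\Omega=0$.
\begin{itemize}
\item \textit{Follow:} set $\theta=\exp(2(1-q)\Omega)\,\nu$ until $q$ falls to $1/4$.
\item \textit{Hold:} keep $\theta$ constant until $q$ rises to $1/2$. Then choose a skew-symmetric $\Omega$ with $\|\Omega\|\le\pi$ and $\exp(\Omega)\nu=\theta$, by a fixed selection rule, and return to the first mode.
\end{itemize}
Such an $\Omega$ exists because $m\ge2$: take a rotation in a plane containing $\nu$ and $\theta$. The vector $\theta$ is continuous at each switch. There are finitely many switches, since $q$ is uniformly continuous. At both endpoints the mode is the first one and $q=1$, so $\theta=\nu$ and $y=v$. Finally,
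\[
\|y'\|\le|\rho'|+\rho\|\theta'\|\le\Lambda/2+2\pi\Lambda+8\sigma\le7\Lambda\le C\sigma .
\]

\textit{3) Verification:} The path $v$ is $C\sigma$-Lipschitz, and $y$ replaces parts of it by $C\sigma$-Lipschitz pieces with the same endpoints. So $y$ is $C\sigma$-Lipschitz. During a detour, $(w,y)$ lies on $\partial\mathcal O_i$, which meets none of the open balls. This proves 1). Since $\|y-v\|\le2r_{\max}$, and $y=v$ when $(w,v)$ is in no ball, Proposition~\ref{prop:track} gives 2) and 3). Events, alerts and mode switches are all determined by present and past values, which proves the last claim.
\end{IEEEproof}

The second input is used twice. It lets front and rear alerts act on different coordinates, and it makes the boundary of each slice connected. For $m=1$ the detour cannot change sides, and the wall of Theorem~\ref{thm:one} exploits this.

In system \eqref{sys}, each detour also changes the future of $w$. The last claim of Theorem~\ref{thm:two} allows this loop to be closed.

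\begin{theorem}\label{thm:coupled}
Let $m\ge2$. Let $x^*=(w^*,y^*)$ be a trajectory of \eqref{sys} on $[0,T]$, with $a(x^*(t))\ne0$ throughout and steering ratio at most $\sigma/2$, where $\sigma\ge1$. For every $\eta>0$ there is $r_0>0$ with the following property.

For every packing with $r_{\max}\le r_0$ whose $\sigma^{-2}$-buffers do not contain $x^*(0)$, system \eqref{sys} has a safe trajectory $x$ from $x^*(0)$ with
\begin{equation}\label{mainbound}
\|u\|\le\|b(x)\|+C\sigma\|a(x)\|.
\end{equation}
Moreover, $\|x(s)-x^*(s)\|\le\eta$ for $0\le s\le S$, where both trajectories are parametrized by the arclength of their $w$-components and $S$ is the length of $w^*$.
\end{theorem}
\begin{IEEEproof}
Decrease $\eta$ so that $a\ne0$ on the closed $\eta$-neighbourhood of the image of $x^*$. On this compact set, $F=a/\|a\|$ has a Lipschitz constant $L\ge1$, and $(w^*)'=F(x^*)$. Extend $y^*$ as a constant beyond $S$, and put
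\[
r_0=\min\Big\{\frac{\eta e^{-LS}}5,\ \frac1{4L(1+C\sigma)}\Big\}.
\]
We use Tonelli's delay method. For $0<\Delta\le r_0/\sigma$, solve
\begin{equation}\label{delay}
w'(s)=F(w(s),y(s-\Delta)),\qquad w(0)=w^*(0),
\end{equation}
where $y=y^*(0)$ for $s\le0$, and otherwise $y$ is the response to $w$ given by Theorem~\ref{thm:two}.

To see that this is well defined, suppose that $y$ is known up to $k\Delta$, is $C\sigma$-Lipschitz, and is within $3r_0$ of $y^*$. For $s\le\min\{(k+1)\Delta,S\}$ we then have $\|y(s-\Delta)-y^*(s)\|\le4r_0$. Gronwall's inequality gives
\[
\|w(s)-w^*(s)\|\le4r_0(e^{LS}-1).
\]
The argument of $F$ in \eqref{delay} thus stays within $4r_0e^{LS}<\eta$ of $x^*(s)$, so the solution exists on this interval. Its derivative is $L(1+C\sigma)$-Lipschitz. After extending $w$ along its final tangent, Assumption~\ref{ass} holds. Theorem~\ref{thm:two} then continues $y$ to the end of the interval, with the same bounds and without changing its past. This completes the induction.

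As $\Delta\to0$, a subsequence of $(w,y)$ converges uniformly on $[0,S]$, by the Arzel\`a--Ascoli theorem. The limit $x$ is safe, because the balls are open. It is within $\eta$ of $x^*$, and it satisfies $w'=F(x)$ and $\|y'\|\le C\sigma$. The time change $dt=ds/\|a(x)\|$ turns it into a trajectory of \eqref{sys}, and \eqref{inputbound} gives \eqref{mainbound}.
\end{IEEEproof}

Neither $r_0$ nor the bound \eqref{mainbound} depends on the number of balls or on the gaps between them.

\section{Illustrative examples}\label{sec:example}
\subsection{Linear System with Unsafe Balls of Any Size}
The first example of \cite{lan} is $\dot x=-x+u$. We allow any dimension and actuate only $m$ coordinates:
\begin{equation}\label{linear}
\dot w=-w,\qquad \dot y=-y+u .
\end{equation}

\begin{theorem}\label{thm:linear}
Consider system \eqref{linear}, and let $0<\varepsilon\le1$.
\begin{enumerate}
\item[1)] Let $m\ge2$. For every packing whose $\varepsilon$-buffers contain neither $x_0$ nor the origin, there is a safe trajectory from $x_0$ with
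\[
\|x(t)\|+\|u(t)\|\le7C\varepsilon^{-1/2}\|x_0\|e^{-t},\quad t\ge0 .
\]
\item[2)] The order $\varepsilon^{-1/2}$ is optimal. For every $m$, there are a unit vector $x_0$ and a single ball, satisfying the same buffer condition, for which safety requires $\operatorname{ess\,sup}\|u\|\ge K_\varepsilon/8$.
\item[3)] Let $m=1$. For every $U>0$, there are a unit vector $x_0$ and a packing, satisfying the same buffer condition, for which no input with $|u|\le U$ is safe.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\textit{1)} Write $x_0=(w_0,y_0)$, and first suppose that $S=\|w_0\|>0$. The arclength is $s=S(1-e^{-t})$. Apply Theorem~\ref{thm:two} with $\kappa=0$ and
\begin{gather*}
w(s)=(1-s/S)w_0,\qquad y^*(s)=(1-s/S)y_0,\\
\sigma=\max\{\varepsilon^{-1/2},\,2\|y_0\|/S\}.
\end{gather*}
The origin is outside the buffers, so $y(S)=0$. Hence both $\|y\|$ and $\|\dot y\|$ are at most $C\sigma Se^{-t}$. Since $u=\dot y+y$ and $\sigma S\le2\varepsilon^{-1/2}\|x_0\|$, the estimate follows.

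If $w_0=0$, the slices of the balls form a packing in $\mathbb R^m$. In the segment from $y_0$ to $0$, replace each chord by a shortest arc on its sphere. This gives a safe path of length $\ell\le\pi\|y_0\|/2$. Traverse it so that the remaining length is $\ell e^{-t}$. Then $\|x\|+\|u\|\le3\ell e^{-t}$.

\textit{2)} Let $x_0=(w_0,0)$ with $\|w_0\|=1$, and suppose that $\|u\|\le U$ for some $U>0$. Then $\|y\|\le U$ and $\|\dot y\|\le2U$. So $y(s)$ is $8U$-Lipschitz for $0\le s\le3/4$. Take the ball of radius $1/4$ centred at $((1-(1+\varepsilon)/4)w_0,0)$. Its $\varepsilon$-buffer contains neither $x_0$ nor $0$. If $8U<K_\varepsilon$, then $x_0$ lies in its spindle for $K=8U$, and Lemma~\ref{lem:spindle} forces a collision.

\textit{3)} Use the same $x_0$, and choose $\tilde\varepsilon$ with $K_{\tilde\varepsilon}>8U$. Take the $\tilde\varepsilon$-separated wall of Theorem~\ref{thm:one} for $K=8U$, scale it by $1/3$, and place it in the $(s,y)$-plane in which the state moves. Replace each disc by the ball in $\mathbb R^n$ with the same centre and radius. These balls are disjoint, and every admissible trajectory meets one of them. They can be taken arbitrarily small and are at distance at least $1/3$ from $x_0$ and $0$, so the buffer condition holds.
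\end{IEEEproof}

Part 1) is a $\mathcal{KL}$ estimate that is uniform over all packings with the stated clearance at the two endpoints.

\subsection{Nonlinear Mechanical System with Small Unsafe Balls}
The second example of \cite{lan} is a mechanical system of the form
\begin{equation}\label{mech}
\dot w=y,\qquad \dot y=b(w,y)+u,\qquad w,y\in\mathbb R^m,
\end{equation}
with $m=1$. Fix a locally Lipschitz $b$, an initial state $x_0$ with $y_0\ne0$, and a radius $\varrho$ with $0<\varrho<\|x_0\|$. Call a packing \textit{admissible} if it misses the ball $\|x\|\le\varrho$ and its $1$-buffers do not contain $x_0$.

For $m=1$, Corollary~\ref{cor:planar} applies. For every input bound, some admissible packing of arbitrarily small balls makes safety impossible.

For $m\ge2$, choose a smooth curve $w^*(t)$, $0\le t\le T$, with nowhere vanishing velocity, such that $x^*=(w^*,\dot w^*)$ starts at $x_0$ and ends in $\|x\|<\varrho/2$. This is possible because the curve can turn without stopping. It defines a trajectory of \eqref{mech} with a finite steering ratio. Theorem~\ref{thm:coupled}, with $\eta=\varrho/2$, steers the state safely into $\|x\|<\varrho$. From there, $u=-b-w-y$ makes $\|x\|$ nonincreasing and drives it to zero. Hence there are $r_0>0$ and $U<\infty$, depending only on $b$, $x_0$ and $\varrho$, such that every admissible packing with $r_{\max}\le r_0$ allows safe convergence to the origin with $\|u\|\le U$.

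\section{Conclusions}\label{sec:conclusion}
For the systems studied here, the number of inputs decides whether disjoint buffers are needed. With one input and a constant planar drift, the worst-case steering ratio is exactly $(2\varepsilon+\varepsilon^2)^{-1/2}$, and it diverges as the gaps close. With two or more inputs, and radii that are small relative to the unactuated motion in the sense of Theorems~\ref{thm:two} and \ref{thm:coupled}, an entire packing costs at most a constant factor more than the nominal motion and the worst single ball.

The lower bounds apply to every controller. The upper bounds provide inputs computed from the map of the balls, and we do not claim a static feedback. Three questions remain open: the best value of $C$, state-dependent input directions, and nominal trajectories of coupled systems on which the unactuated velocity vanishes.

\end{document}
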